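# A Simpler Approximation Scheme for Fractional Concurrent Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Karakostas's theorem on maximum concurrent flow. Consider a connected directed network with $n$ nodes, $m$ edges and $k$ distinct source-sink pairs. The theorem states that a $(1-\varepsilon)$-approximate flow can be computed deterministically with $\tilde O(\varepsilon^{-2}m^2)$ arithmetic operations in an *implicit* representation by trees, and with $\tilde O(\varepsilon^{-2}(m^2+kn))$ operations in an *explicit* representation by edges and commodities. The original proof uses two routing algorithms and a procedure that repeatedly rescales the demands. We use a single run of one algorithm, which grows a feasible flow until some edge is full. The value reached so far determines how much to route next, so no rescaling is needed. The explicit bound follows by letting at most $\lceil m/n\rceil$ commodities share a tree.

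## 1 Introduction

In a multicommodity flow problem, several commodities compete for the edges of a directed network $G=(V,E)$ with capacities $u(e)>0$. Commodity $i$ has a source $s_i$, a sink $t_i$ and a demand $d(i)>0$. The *maximum concurrent flow* problem asks for the largest number $\lambda^*$ such that $\lambda^*d(i)$ units of every commodity $i$ can be shipped simultaneously. This is a linear program, but a large one, and much effort has gone into fast schemes that achieve $(1-\varepsilon)\lambda^*$.

Shahrokhi and Matula [10] introduced the use of edge lengths that grow exponentially with congestion. Young [11] showed that flow can be added along shortest paths without ever being rerouted. Garg and Könemann [4] gave a particularly clean scheme of this kind, which with a preprocessing step of Fleischer [2] takes time $\tilde O(\varepsilon^{-2}m(m+k))$. Karakostas [5] routed all commodities with a common source on one shortest path tree, and obtained time $\tilde O(\varepsilon^{-2}m^2)$ for an implicit output. His main result, proved with a second algorithm, is the bound $\tilde O(\varepsilon^{-2}(m^2+kn))$ for an explicit output. Such an output can have size $\Omega(kn)$.

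The implicit bound also follows from the resource sharing algorithms of Müller, Radke and Vygen [9] and Blankenburg [1], by taking the sources as customers. These algorithms have better logarithmic factors, and they too normalize the instance in a separate stage before the main run. Mądry [8] used dynamic shortest paths to obtain a randomized scheme with time $\tilde O(\varepsilon^{-2}(m+k)n\log M)$, where $\log M$ bounds the bit length of the input numbers. Kolmogorov [6] gives a recent overview of other approaches.

In this paper we prove both bounds of [5] from scratch. Two observations shorten the proof.

The first concerns the amount of flow routed in one *phase*, that is, in one pass over the commodities. Accuracy requires this amount to be small relative to the unknown $\lambda^*$, while speed requires that it not be too small. We keep the flow feasible, so its current value $\lambda$ is always a lower bound on $\lambda^*$, and we let the size of a phase grow in proportion to $\lambda$. Every phase is then small enough, and progress is geometric.

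The second concerns the explicit output. A shortest path tree costs $\tilde O(m)$ time, and in that time we can also write down $\lceil m/n\rceil$ of its paths. We therefore split the commodities of each source into groups of this size. There are at most $kn/m$ extra groups, each costing $\tilde O(m)$ per phase, which gives the term $kn$. Table 1 shows what these observations replace.

| Task | Proof in [5] | This proof |
|---|---|---|
| Sizing the phases | Bottleneck path estimates, rescaling, repeated doubling of demands, and a preliminary 2-approximation | One shortest path estimate and one formula for the phase size |
| Feasibility | Overload the edges, bound the overload through a tuned dual stopping rule, and scale down | Holds throughout |
| Explicit output | A second algorithm, with separate charging of whole and partial routings | The same algorithm with smaller groups |

Table 1: The ingredients of the two proofs.

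The other ingredients are known. The length update and the comparison with the lengths at the end of a phase come from [4], and proportional routing on a tree comes from [5]. Adding small amounts until a capacity is reached follows Young [11]. The initial estimate is standard in resource sharing (cf. [9]). Increments proportional to the current solution appear in the parallel algorithms of Luby and Nisan [7] and Young [12] for positive linear programs. Our contribution is the use of such a rule in place of demand scaling, together with the grouping argument. We use $O(\varepsilon^{-2}\log^2m)$ phases, against $O(\log m(\log k+\varepsilon^{-2}))$ in [5], a difference that does not affect either $\tilde O$ bound.

Sections 2–4 contain the whole proof. Sections 5 and 6 extend it to a fixed budget and to lossy networks.

## 2 Notation

As in [5], the underlying graph is connected, so $n\le m+1$, and the pairs $(s_i,t_i)$ are distinct, so $k\le n^2$. We assume that $m\ge2$, that $s_i\ne t_i$, and that each sink is reachable from its source. If the last condition fails then $\lambda^*=0$, which one graph search per source detects. Arithmetic operations and comparisons have unit cost, and $\tilde O$ hides powers of $\log m$ only.

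A *flow* assigns an amount $x(P)\ge0$ to each $s_i$–$t_i$ path $P$, for every $i$. Its *load* on $e$ is $f(e)=\sum_{P\ni e}x(P)$. It is *feasible* if $f\le u$, and it *achieves* $\lambda$ if it ships at least $\lambda d(i)$ units of each commodity $i$.

A *group* is a nonempty set of commodities with a common source. An *implicit representation* is a list of triples $(K,T,a)$, where $K$ is a group and $T$ is a tree directed out of its source. Such a triple sends $a\,d(i)$ units along the path of $T$ to $t_i$, for each $i\in K$. An *explicit representation* lists all nonzero values $x_e(i)$, where $x_e(i)$ is the amount of commodity $i$ on edge $e$.

For positive edge lengths $l$, let $l(P)$ be the length of a path $P$, and let $\mathrm{dist}_i(l)$ be the distance from $s_i$ to $t_i$. Put

$$D(l)=\sum_e u(e)l(e),\qquad \alpha(l)=\sum_i d(i)\,\mathrm{dist}_i(l).$$

## 3 Maximum concurrent flow: implicit output

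We begin with a rough estimate of the optimum. Let $l_0(e)=1/u(e)$ and $\lambda_0=1/\alpha(l_0)$.

**Lemma 1** *For all positive lengths $l$ we have $\lambda^*\alpha(l)\le D(l)$. Moreover, $\lambda_0\le\lambda^*\le m\lambda_0$.*

**Proof:** An optimal flow $x$ with loads $f$ satisfies

$$\lambda^*\alpha(l)\le\sum_P x(P)l(P)=\sum_e f(e)l(e)\le D(l).$$

Since $D(l_0)=m$, this gives $\lambda^*\le m\lambda_0$. Now send $\lambda_0d(i)$ units of each commodity $i$ along a shortest path for $l_0$. The resulting loads satisfy $\sum_e f(e)/u(e)=\lambda_0\alpha(l_0)=1$. This flow is therefore feasible, so $\lambda_0\le\lambda^*$. □

### 3.1 The algorithm

Fix $0<\varepsilon\le1/3$, put $L=\lceil\varepsilon^{-2}\ln(2m)\rceil$, and take *any* partition of the commodities into $g$ groups. The algorithm is shown in Figure 1. A phase ships $\tau d(i)$ further units of each commodity $i$, one group at a time. It does so in *steps*, none of which uses more than a $1/L$ fraction of any capacity.

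```
l := l₀;  f := 0;  λ := 0
repeat                                                   /* phase */
    τ := (λ + λ₀)/(2L)
    for each group K do
        r := τ
        while r > 0 do                                   /* step */
            T := shortest path tree for l from the source of K
            h(e) := total demand of the i ∈ K whose path in T uses e
            a := the largest number such that, for all e,
                   (i)   a ≤ r
                   (ii)  a·h(e) ≤ u(e)/L
                   (iii) f(e) + a·h(e) ≤ u(e)
            record (K, T, a);  r := r − a
            f(e) := f(e) + a·h(e)                 for all e
            l(e) := l(e)·(1 + εL·a·h(e)/u(e))     for all e
            if f(e) = u(e) for some e then return λ and the records
    λ := λ + τ
```

Figure 1: The algorithm for both representations.

The recorded flow has loads $f$, is feasible by (iii), and achieves $\lambda$. Hence at all times

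$$\lambda\le\lambda^*. \tag{1}$$

This invariant bounds both the number of phases and the size of each phase.

**Lemma 2** *The algorithm stops after $O(L(m+g\log m))=\tilde O(\varepsilon^{-2}(m+g))$ steps.*

**Proof:** Each completed phase multiplies $\lambda+\lambda_0$ by $1+1/(2L)$. This quantity starts at $\lambda_0$, and by (1) and Lemma 1 it never exceeds $(m+1)\lambda_0$. So there are $O(L\log m)$ phases.

In each step one of (i)–(iii) is tight. If (i) is tight, the group is finished for this phase, which happens at most $g$ times per phase. If (ii) is tight, some edge receives a $1/L$ fraction of its capacity, which happens at most $mL$ times in all. If (iii) is tight, the algorithm stops. □

### 3.2 Correctness

**Lemma 3** *The returned value satisfies $\lambda\ge(1-3\varepsilon)\lambda^*$.*

**Proof:** We compare the initial and final values of $D$, using Bernoulli's inequality:

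$$1\pm\varepsilon z\ge(1\pm\varepsilon)^z\qquad(0\le z\le1). \tag{2}$$

Let $e$ be an edge that is full at the end. Each step multiplies $l(e)$ by $1+\varepsilon y$, where $y=La\,h(e)/u(e)$. These numbers $y$ lie in $[0,1]$ by (ii), and they sum to $L$ because $e$ is full. Since $u(e)l_0(e)=1$, inequality (2) gives

$$D(l_{\rm final})\ge u(e)\,l_{\rm final}(e)\ge(1+\varepsilon)^L. \tag{3}$$

Next consider any phase, including the last, interrupted one. Let $l'$ and $l''$ be the lengths at its start and at its end. Lengths never decrease, so a step of this phase with current lengths $l$ increases $D$ by

$$\varepsilon La\sum_e h(e)l(e)=\varepsilon La\sum_{i\in K}d(i)\,\mathrm{dist}_i(l)\le\varepsilon La\sum_{i\in K}d(i)\,\mathrm{dist}_i(l'').$$

For each group, the values of $a$ in this phase sum to at most $\tau$. By Lemma 1,

$$D(l'')-D(l')\le\varepsilon L\tau\,\alpha(l'')\le\varepsilon z\,D(l''),\qquad\text{where } z=\frac{L\tau}{\lambda^*}=\frac{\lambda+\lambda_0}{2\lambda^*}.$$

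We have $z\le1$ by (1) and Lemma 1, so (2) gives $D(l')\ge(1-\varepsilon)^zD(l'')$.

Write the returned value as $\lambda=(1-\rho)\lambda^*$, with $\rho\ge0$. The numbers $z$ of the completed phases sum to $(1-\rho)L$, and the last phase adds at most $1$. Multiplying over all phases and using (3), we get

$$m=D(l_0)\ge(1-\varepsilon)^{(1-\rho)L+1}(1+\varepsilon)^L=(1-\varepsilon)(1-\varepsilon^2)^L(1-\varepsilon)^{-\rho L}.$$

Since $\frac12\le1-\varepsilon\le\exp(-\varepsilon)$ and $1-\varepsilon^2\ge\exp(-2\varepsilon^2)$, it follows that $2m\ge\exp(\varepsilon L(\rho-2\varepsilon))$. Hence $\rho\le2\varepsilon+\ln(2m)/(\varepsilon L)\le3\varepsilon$. □

### 3.3 Running time

A step takes $\tilde O(m)$ time. Dijkstra's algorithm finds $T$. For a tree edge $e$, the value $h(e)$ is the demand of $K$ in the subtree below $e$, so one pass from the leaves to the root finds all of them. The rest of the step takes $O(m)$ time.

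Computing $\lambda_0$ takes one run of Dijkstra's algorithm per source, or $\tilde O(m^2)$ time in all. By Lemma 2, the total time is

$$\tilde O\big(\varepsilon^{-2}(m+g)\,m\big). \tag{4}$$

Take one group per source, so that $g\le n$, and replace $\varepsilon$ by $\varepsilon/3$. Lemma 3 and (4) then prove the first bound.

**Theorem 1** *For every $0<\varepsilon<1$, an implicit representation of a feasible flow achieving $(1-\varepsilon)\lambda^*$ can be computed deterministically in time $\tilde O(\varepsilon^{-2}m^2)$.*

## 4 Maximum concurrent flow: explicit output

Lemmas 2 and 3 hold for every partition into groups, so it remains only to choose a finer one.

**Theorem 2** *For every $0<\varepsilon<1$, an explicit representation of a feasible flow achieving $(1-\varepsilon)\lambda^*$ can be computed deterministically in time $\tilde O(\varepsilon^{-2}(m^2+kn))$.*

**Proof:** Split the commodities of each source into groups of size $\lceil m/n\rceil$, with at most one smaller group per source. Then $g\le n+kn/m$. Run the algorithm with accuracy $\varepsilon/3$.

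Whenever it records $(K,T,a)$, walk along the path of each $i\in K$ in $T$, and add $a\,d(i)$ to $x_e(i)$ on every edge $e$ of that path. Keep the nonzero values $x_e(i)$ in a balanced search tree. A step makes at most $\lceil m/n\rceil n\le m+n$ such updates, each in time $O(\log m)$, so it still takes $\tilde O(m)$ time. Thus (4) applies, and the total time is

$$\tilde O\big(\varepsilon^{-2}(m+n+kn/m)\,m\big)=\tilde O\big(\varepsilon^{-2}(m^2+kn)\big).\qquad\square$$

## 5 Concurrent flow with a budget

The analysis allows more general consumption of resources. Suppose that delivering one unit along $P$ consumes $w_P(e)\ge0$ units of each resource $e$, with $w_P\ne0$. Writing $P_i$ for the tree path of commodity $i$, define

$$f(e)=\sum_P w_P(e)x(P),\qquad l(P)=\sum_e w_P(e)l(e),\qquad h(e)=\sum_{i\in K}d(i)\,w_{P_i}(e).$$

Distances are still monotone in $l$, and we still have

$$\sum_e f(e)l(e)=\sum_Px(P)l(P),\qquad \sum_e h(e)l(e)=\sum_{i\in K}d(i)\,l(P_i).$$

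The proofs of Lemmas 1–3 use nothing else about paths. They therefore hold with $m$ replaced by the number of resources, and only the cost of a step has to be checked.

Now let each unit of flow on $e$ cost $c(e)\ge0$, regardless of its commodity, and require the total cost to be at most a given $B>0$. Add one resource $e_0$ with $u(e_0)=B$ and $w_P(e_0)=\sum_{e\in P}c(e)$. Shortest paths are computed with the edge lengths $l(e)+c(e)l(e_0)$, and $h(e_0)=\sum_{e\in E}c(e)h(e)$. A step still takes $\tilde O(m)$ time, which proves the following.

**Theorem 3** *Theorems 1 and 2 hold for flows subject to a given budget $B>0$, with nonnegative edge costs common to all commodities.*

The minimum cost results of [5] add an outer search over $B$, which we do not revisit.

## 6 Concurrent flow in lossy networks

In a *lossy* network, only a fraction $\gamma(e)\in(0,1]$ of the flow entering $e$ leaves it. Capacities and costs apply to the entering flow, and demands are measured at the sinks. For $e\in P$, the coefficient $w_P(e)$ is then the product of $1/\gamma(e')$ over $e'=e$ and all later edges $e'$ of $P$. If there is a budget, then $w_P(e_0)=\sum_{e\in P}c(e)w_P(e)$.

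Appending $e$ to a path of length $\pi$ gives a path of length

$$\big(\pi+l(e)+c(e)l(e_0)\big)/\gamma(e),$$

where the cost term is omitted if there is no budget. This expression is increasing in $\pi$ and is at least $\pi$. Dijkstra's algorithm with this update therefore finds a shortest path tree, as observed by Fleischer and Wayne [3].

For a tree edge $e$ entering $v$, we obtain $h(e)$ by adding the group's demand at $v$ to the values of $h$ on the tree edges leaving $v$, and dividing by $\gamma(e)$. For explicit output, a walk from $t_i$ back to the source computes the increments $a\,d(i)w_{P_i}(e)$ with $O(n)$ operations. The cost of a step is again unchanged, so Section 5 gives the following.

**Theorem 4** *Theorems 1–3 hold for networks with gain factors $0<\gamma(e)\le1$.*

## 7 Open problems

Our bound on the number of phases has an extra factor $\log m$, because $\lambda_0$ may be a factor $m$ below $\lambda^*$. Is there an equally simple rule for $\tau$ that needs only $O(\varepsilon^{-2}\log m)$ phases? Also, the lower bound $\Omega(kn)$ on the output size does not involve $\varepsilon$. It would be interesting to have a deterministic scheme of similar simplicity with explicit output and running time $\tilde O(\varepsilon^{-2}m^2+kn)$.
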